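# On the Limit Points of Memory-Based Distributed SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based distributed SGD (M-DSGD), also known as error feedback, lets each worker send a few coordinates per iteration and store the rest. Zhao, Gao and Li (2019) analyze it through a transformation equation, which presents it as uncompressed distributed SGD (DSGD) with a small perturbation. They obtain stationarity guarantees for smooth and for weakly convex objectives. In this paper, we determine what can be guaranteed beyond that. For a generic piecewise linear or smooth objective, every Clarke critical point, including every local maximum, attracts top-K M-DSGD under a suitable split of the objective among the workers, and no other point can be a limit. The split has no effect on DSGD. As a consequence, M-DSGD can converge to the global maximizer of a function that DSGD minimizes at rate $O(1/\sqrt T)$. We also give $O(c)$-weakly convex problems with one local minimizer on which the rate of DSGD is independent of $c$, while M-DSGD needs $\Omega(c)$ iterations from a whole half-plane of initial points. In the piecewise linear limit $c=\infty$, both M-DSGD and its stagewise version fail. The lower bounds hold for every sequence of mini-batches and every momentum parameter up to a prescribed $\bar\beta<1$.

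## 1 Introduction

Training a model usually means minimizing an empirical risk

$$\min_{w\in\mathbb R^d}F(w):=\frac1n\sum_{i=1}^n f(w;\zeta_i),$$

where the samples $\zeta_i$ are stored on $p$ workers. DSGD adds up one update vector from each worker in every iteration:

$$w_{t+1}=w_t-\eta_t\sum_{k=1}^p g_{t,k}.$$

When $d$ is large, sending these vectors is expensive. In M-DSGD (Seide et al., 2014; Aji and Heafield, 2017; Lin et al., 2018), a worker sends a compressed vector, typically its largest entries (the top-K strategy), and keeps the remainder for later.

One line of work shows that the memory repairs the error of compression. Stich et al. (2018), Alistarh et al. (2018) and Karimireddy et al. (2019) treat convex and smooth problems. Zhao et al. (2019) add momentum by means of their transformation equation. Motivated by ReLU and max pooling, they also analyze a stagewise method for weakly convex problems. Later results cover distributed nonsmooth convex problems (Islamov et al., 2025) and escape from smooth saddle points with injected Gaussian noise (Avdiukhin and Yaroslavtsev, 2021). Zhang et al. (2026) prove that related decentralized methods approach critical points of definable functions.

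A second line asks which critical points SGD can reach. On generic definable weakly convex functions, SGD with sufficiently rich noise converges only to local minimizers (Bianchi et al., 2021). ReLU losses, however, can have concave kinks, and then they are not weakly convex. Li (2026) and Li and Hu (2026) construct nonsmooth objectives on which SGD with bounded noise converges to a non-minimizer. These works do not say whether the memory creates traps that DSGD does not have. Table 1 summarizes the situation.

**Table 1:** Results on non-convex problems.

| | method | objective | conclusion |
|---|---|---|---|
| Zhao et al. (2019) | M-DSGD | smooth or weakly convex | stationarity |
| Avdiukhin and Yaroslavtsev (2021) | memory, Gaussian noise | smooth | second-order stationarity |
| Zhang et al. (2026) | decentralized, compressed | definable | criticality |
| Li (2026); Li and Hu (2026) | SGD, bounded noise | constructed examples | a non-minimizer attracts |
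| This paper | top-K M-DSGD | generic piecewise linear or $C^2$ | every critical point attracts under some split |

Our contributions are as follows.

- We derive a *round equation*. It shows that top-K can make the iterate follow a prescribed vector field for several steps and then undo that motion, while the gradients collected on the way are kept.
- We characterize the possible limits of M-DSGD on generic objectives: they are exactly the Clarke critical points. So stationarity cannot be improved to any form of local minimality.
- We show that the descent inequality, which suffices for DSGD with momentum, does not suffice for M-DSGD.
- We prove an $\Omega(c)$ separation between M-DSGD and DSGD on $O(c)$-weakly convex problems, with three workers whose losses differ only by linear terms. Without weak convexity, stagewise M-DSGD fails too.

## 2 Preliminary

We write $\|\cdot\|$ for the Euclidean norm, $x^{(j)}$ for a coordinate, and $s_+=\max\{s,0\}$. The Clarke subdifferential is $\partial F$, and $x$ is *critical* if $0\in\partial F(x)$. We fix $\bar\beta\in[0,1)$, put $\nu=1-\bar\beta$, and consider momentum parameters $\beta\in[0,\bar\beta]$. The effective learning rate is $\gamma_t=\eta_t/(1-\beta)>0$.

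**Definition 1** (piecewise smooth function). A continuous function $\psi$ is piecewise smooth if finitely many hyperplanes cut the space into open cells, on each of which $\psi$ agrees with a $C^1$ function on the whole space. It is piecewise linear if these functions are affine.

All functions below are piecewise smooth. At a kink we set $\nabla\psi(x)=\lim_{s\downarrow0}\nabla\psi(x+s\chi)$, where $\chi$ is any fixed direction parallel to none of the hyperplanes in the instance. This choice is additive in $\psi$ and lies in $\partial\psi(x)$.

**Definition 2** (one-sided curvature). A function $\psi$ is $c$-weakly convex if $\psi+\frac c2\|\cdot\|^2$ is convex. It is $L$-upper smooth if $\psi(x')\le\psi(x)+\nabla\psi(x)^T(x'-x)+\frac L2\|x'-x\|^2$ for all $x,x'$.

**Definition 3** (split). Let $f(x;\zeta)$ be finitely many losses on $\mathbb R^D$ with mean $F$ and $\|\nabla f\|\le M$. View them as functions of $w\in\mathbb R^d$, where $x$ denotes the first $D$ coordinates of $w$. A split consists of piecewise linear functions $P_1,\dots,P_p$ on $\mathbb R^d$ with $\sum_kP_k=0$. Worker $k$ holds the losses $f(\cdot;\zeta)+P_k$.

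A split changes neither the empirical risk nor the iterates of DSGD, and all sample gradients remain bounded.

**Definition 4** (surrounded point). A point $x^\circ$ is surrounded of order $\alpha\in\{0,1\}$ if there are $\rho,r>0$, nonempty open cones $Q_1,\dots,Q_I$, and vectors $a_1,\dots,a_I$ with the following two properties.

1. The convex hull of the $a_i$ contains the ball of radius $4\rho$ about $0$.
2. After enlarging $M$ if necessary, for all $\zeta$ and all $\|x\|<r$,
$$\|\nabla f(x^\circ+x;\zeta)\|\le M\|x\|^\alpha,\qquad \big\|\nabla f(x^\circ+x;\zeta)-\|x\|^\alpha a_i\big\|\le\rho\|x\|^\alpha\quad\text{if }x\in Q_i.$$

Order $0$ covers every point of a piecewise linear $F$ with $0\in\operatorname{int}\partial F$, and allows additive gradient noise of norm up to $\rho$. Order $1$ covers every nondegenerate critical point of a $C^2$ function, and allows small multiplicative noise. The definition does not distinguish minima from maxima.

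## 3 Memory-based Distributed SGD

**Algorithm 1** (top-K M-DSGD with momentum). Set $g_{-1,k}=u_{0,k}=0$. For $t=0,1,\dots$:

1. Worker $k$ draws a mini-batch $\mathcal I_{t,k}$ of $b$ independent uniform samples and computes
$$g_{t,k}=\beta g_{t-1,k}+\frac1{pb}\sum_{\zeta\in\mathcal I_{t,k}}\big(\nabla f(w_t;\zeta)+\nabla P_k(w_t)\big).$$
2. Its mask $m_{t,k}\in\{0,1\}^d$ selects $q$ entries of $g_{t,k}+u_{t,k}$ of largest absolute value. Ties are broken arbitrarily.
3. It sends $m_{t,k}\odot(g_{t,k}+u_{t,k})$ and stores $u_{t+1,k}=(\mathbf 1-m_{t,k})\odot(g_{t,k}+u_{t,k})$.
4. The model becomes $w_{t+1}=w_t-\eta_t\sum_km_{t,k}\odot(g_{t,k}+u_{t,k})$.

Here $\odot$ is the entrywise product. This is the algorithm of Zhao et al. (2019), and $q=d$ gives DSGD. For $\beta=0$ and a constant learning rate it is classical error feedback. The memory is bounded, because $\|u_{t+1,k}\|\le\sqrt{1-q/d}\,\|g_{t,k}+u_{t,k}\|$. Hence all our examples satisfy the bounded gradient and bounded memory assumptions of Zhao et al.

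### 3.1 Relation to Existing Non-convergence Results

Top-K without memory can diverge (Beznosikov et al., 2023), and the variant EF21 can fail on a nonsmooth convex problem (Islamov et al., 2025). Classical error feedback is a remedy in both cases. Here it is the method that fails.

The closest results are those of Li (2026) and Li and Hu (2026). In particular, Li obtains attraction from an open set of initial points, for every noise sequence within a given bound. These papers design an objective that traps uncompressed SGD. In Section 5 the objective and the critical point are given, and only the split is designed. The example in Section 6 is nearer in spirit to theirs, but DSGD solves it at rate $O(1/\sqrt T)$. Ziyin et al. (2022) show that SGD can converge to a local maximum through multiplicative noise at a suitable constant learning rate. Our traps persist at arbitrarily small learning rates, with or without noise.

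## 4 Round Equation

Let $\mathbf d_t\in\mathbb R^D$ be the average of the $pb$ sampled gradients $\nabla f(x_t;\zeta)$. A bar denotes the moving average $\bar{\mathbf d}_t=\beta\bar{\mathbf d}_{t-1}+(1-\beta)\mathbf d_t$, started from $\bar{\mathbf d}_{-1}=0$. Then

$$\bar{\mathbf d}_t-\mathbf d_t=\frac{\beta}{1-\beta}(\bar{\mathbf d}_{t-1}-\bar{\mathbf d}_t).\tag{1}$$

Let $\hat u_t$ be the first $D$ coordinates of $(1-\beta)\sum_ku_{t,k}$. For every split, summing over the workers gives

$$x_{t+1}=x_t-\gamma_t(\bar{\mathbf d}_t+\hat u_t-\hat u_{t+1}).\tag{2}$$

For constant $\gamma$, (1) and (2) give the transformation equation of Zhao et al.:

$$z_{t+1}=z_t-\gamma\mathbf d_t,\qquad z_t=x_t-\gamma\Big(\frac{\beta}{1-\beta}\bar{\mathbf d}_{t-1}+\hat u_t\Big).\tag{3}$$

The gradient in (3) is taken at distance $O(\gamma)$ from $z_t$. Near a critical point, a displacement of this size can reverse the gradient. We now build splits that control the displacement.

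Choose $J\subseteq\{1,\dots,D\}$, piecewise linear functions $\Psi_j(x)$ for $j\in J$, and a round length $N\ge2$. Assume

$$p\ge2|J|+1,\qquad q\ge D,\qquad d\ge q+N-1.$$

The *cyclic split* uses two workers $j^+,j^-$ for each $j\in J$ and one further worker $*$:

$$P_{j^\pm}(w)=\frac p2\Psi_j(x)\pm Hh_j^Tw,\qquad P_*(w)=-p\sum_{j\in J}\Psi_j(x).$$

Any other worker has $P_k=0$. Section 7 specifies $h_j$ and $H$ so that top-K makes the workers $j^\pm$ send coordinate $j$ exactly once every $N$ steps. A *round* is a set $\{\tau,\dots,\tau+N-1\}$ with $N\mid\tau$.

Define a vector field $\kappa$ by $\kappa^{(j)}=\partial_j\Psi_j$ for $j\in J$ and $\kappa^{(j)}=0$ otherwise. Let $\bar\kappa_t$ be the moving average of $\kappa(x_t)$.

**Lemma 5** (round equation). Under the cyclic split, the following hold as long as the sampled gradients of $f$ have norm at most $M$. The last $d-D$ coordinates of $w_t$ do not move. We have $\hat u_t^{(j)}=0$ for $j\notin J$, and $\|\hat u_t\|\le N(M+\sup\|\kappa\|)$. Moreover,

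$$x_{t+1}=x_t+\gamma_t(\bar\kappa_t+\xi_t),\quad\|\xi_t\|\le M,\qquad\text{if }N\nmid t+1,\tag{4}$$

$$x_{\tau+N}=x_\tau-\sum_{t=\tau}^{\tau+N-1}\gamma_t\bar{\mathbf d}_t+\sum_{t=\tau+1}^{\tau+N-1}(\gamma_{t-1}-\gamma_t)\hat u_t,\qquad\text{if }N\mid\tau.\tag{5}$$

By (4), the iterate follows $\kappa$ during a round. This field need not be a gradient, since each coordinate has its own potential. By (5), the last step of the round cancels this motion, exactly so for a constant learning rate. What remains is the sum of the gradients of $f$ seen along the way.

The memory therefore acts as a time-periodic feedback. Stabilization by such feedback is a familiar idea in control theory (Brockett, 1999; Insperger, 2006).

## 5 Limit Points

**Theorem 6** (attraction). Let $D\ge2$ and let $x^\circ$ be surrounded of order $\alpha$. There is an $N$ such that, for all $p\ge2D+1$, $q\ge D$ and $d\ge q+N-1$, there are a split and constants $R,C,\delta,\bar\gamma>0$ with the following property. If $\beta\le\bar\beta$ and

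$$\gamma_0\le\bar\gamma,\qquad0\le\gamma_t-\gamma_{t+1}\le\delta\gamma_t^{1+\alpha}\ \text{ for all }t,\qquad\|x_0-x^\circ\|\le R\gamma_0,$$

then for every sequence of mini-batches,

$$\|x_t-x^\circ\|\le C\gamma_t\qquad\text{for all }t\ge0.$$

The theorem allows every small constant learning rate. It also allows $\gamma_t=1/\sqrt{t+t_0}$ with $t_0$ large, and then $x_t\to x^\circ$.

In the proof, the field $\kappa$ reads the direction of $x_\tau-x^\circ$ at the start of a round. It throws the iterate into a cone $Q_i$ whose gradient is positively correlated with that direction, and leaves it there for the rest of the round. By (5), the net step then points toward $x^\circ$.

The converse is a standard averaging argument.

**Lemma 7.** Take any split and any non-increasing learning rates with $\sum_t\eta_t=\infty$. Almost surely, if $x_t$ converges, then its limit is critical for $F$.

**Corollary 8** (characterization). Let $D\ge2$, and let $F_0$ be piecewise linear, or $C^2$ with bounded gradient. For almost every $l\in\mathbb R^D$, the objective $f=F=F_0-l^Tx$ has the following property. For every $\beta\in[0,1)$ and every $x^\circ$, these statements are equivalent:

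1. $x^\circ$ is critical for $F$.
2. For some $q<d$, some split, and some non-increasing learning rates with infinite sum, M-DSGD converges to $x^\circ$ from every $x_0$ in a neighborhood of $x^\circ$.

The smooth non-convex theorem of Zhao et al. assumes smoothness of $F$, bounded sample gradients and bounded memory. Splits preserve all three. So these assumptions cannot exclude even nondegenerate local maxima.

We next ask whether smoothness can be relaxed. DSGD needs only its upper half.

**Lemma 9.** If $F$ is $L$-upper smooth and bounded below, DSGD with momentum $\beta$ and constant learning rate $\eta$ satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{F(x_0)-\inf F}{\eta T}+\frac{LM^2\eta}{(1-\beta)^3}.$$

No bound that vanishes as $\eta\to0$ and $\eta T\to\infty$ holds for M-DSGD in this class.

**Corollary 10** (global maximizer). Let

$$F(x)=\tfrac12(1-|x^{(1)}|)_+^2+\tfrac12(1-|x^{(2)}|)_+^2,\qquad f(x;\zeta)=F(x)+\zeta^Tx,$$

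where the samples have mean zero and $\|\zeta\|\le1/8$. Then $\min F=0$, $\max F=F(0)=1$, and $\|\nabla F\|^2=2F$.

1. From every initial point, DSGD with $\eta=1/\sqrt T$ has $\frac1T\sum_{t<T}\mathbb EF(x_t)=O(1/\sqrt T)$.
2. The origin is surrounded of order $0$. With five workers and under the conditions of Theorem 6, M-DSGD has $F(x_t)\ge1-2C\gamma_t$ for all $t$.

## 6 Stagewise Learning Meets a Concave Kink

The neighborhood in Theorem 6 shrinks with $\gamma_0$, and its split is nonlinear. We now give an example with a linear split and a half-plane of bad initial points. Write $x=(v,y)$. For $c\in[1,\infty]$, let

$$F_c(v,y)=\epsilon|v|+3|y+1|+4(-y)_++4\varphi_c(y+\epsilon|v|),\qquad\epsilon=\frac{\nu}{8\sqrt{pb}}.$$

Here $\varphi_\infty(s)=\min\{s,0\}$, and for finite $c$,

$$\varphi_c(s)=\begin{cases}s,&s\le0,\\ s-cs^2/2,&0\le s\le1/c,\\ 1/(2c),&s\ge1/c.\end{cases}$$

The four losses are $f(x;\zeta)=F_c(x)+\zeta^Tx$ with $\zeta\in\{\pm\epsilon/2\}\times\{\pm1/6\}$. The function $F_c$ is $5c$-weakly convex for finite $c$, and $F_\infty$ is piecewise linear. The only local minimizer is $x^*=(0,-1)$, with value $0$.

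An iterate descending from $y>0$ meets a barrier just below $y=0$, whose width is about $\epsilon|v|$. DSGD makes $|v|$ small and steps over the barrier. The memory keeps $v$ oscillating and so keeps the barrier wide.

**Definition 11** (gradual learning rates). Non-increasing learning rates are $B$-gradual if $\eta_t\ge\eta_s/B$ whenever $s\le t$ and $\sum_{i=s}^{t-1}\eta_i\le W\eta_s$, where $W=720/\nu$.

Constant rates are $1$-gradual. Dividing the rate by $10$ after stages longer than $10W$ is $10$-gradual. If $\eta_t\ge\nu\eta_s(s+1)/(t+1)$ for all $s\le t$, comparison with the harmonic sum gives $B=e^{W/\nu}/\nu$. This covers the polynomially decaying rates of Zhao et al.

**Theorem 12** (lower bound). Fix $B\ge1$, $b\ge1$, $p\ge3$, $q\ge2$ and $d\ge q+5$, and let $R=60\max\{B,5\}/\nu$. There is a split with linear $P_k$, independent of $c$, such that the following hold for all $c\in[1,\infty]$ and $\beta\le\bar\beta$.

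1. From any $x_0$, DSGD with $\gamma=1/\sqrt T$ satisfies $\frac1T\sum_{t<T}\mathbb EF_c(x_t)\le C/\sqrt T$, where $C$ depends only on $x_0$, $\nu$ and $pb$.
2. From any $x_0$ with $y_0\ge0$, for all $B$-gradual learning rates and all mini-batches, M-DSGD satisfies
$$\frac1T\sum_{t<T}F_c(x_t)\ge1\qquad\text{whenever }3\le T\le\frac{c-2R}{16}.$$
For $c=\infty$, in addition, $F_\infty(x_t)\ge3-3R\gamma_t$ for all $t$.

The sample gradients and the memory are bounded uniformly in $c$. Hence, even on weakly convex problems, no function of $d,q,p,b,\beta$ and these bounds controls the slowdown of M-DSGD relative to DSGD.

The stagewise method of Zhao et al., based on Chen et al. (2019), works as follows. Stage $s$ adds $\frac1{2\lambda}\|w-\tilde w_s\|^2$ to every loss. It runs Algorithm 1 from $\tilde w_s$, with zero momentum and memory, for $T_s$ steps at rate $\eta_s=\eta_0/(s+1)$, where $\eta_sT_s\ge12\lambda$. The average of the iterates $w_0,\dots,w_{T_s-1}$ is $\tilde w_{s+1}$. Restarting and averaging do not remove the barrier.

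**Theorem 13** (stagewise case). Take $F_\infty$ and the split of Theorem 12. There is a constant $U$ such that, for all $\lambda>0$, $\eta_0\le\nu\lambda/(2U)$, $\beta\le\bar\beta$, $\tilde y_0\ge0$ and all mini-batches,

$$F_\infty(\tilde x_s)-\min F_\infty\ge3-\frac{720\,\eta_0}{\nu^2(s+1)}\qquad\text{for all }s.$$

## 7 Choice of $m_{t,k}$

It remains to make top-K produce the masks used in Section 4. For $j\in J$, call the list $(q+1,\dots,q+N-1,j)$ the *lane* of $j$, and number its positions $0,\dots,N-1$. Put $\iota=\nu/(2N^2)$. The vector $h_j$ has

- entry $1+(N-1-l)\iota$ at lane position $l$;
- entry $3N/\nu$ at each coordinate in $\{1,\dots,q\}\setminus\{j\}$;
- zeros elsewhere.

**Lemma 14.** Let $S=M+\frac p2\max_j\sup\|\nabla\Psi_j\|$ and $H>2NS/(\iota\nu)$. Suppose that $\beta\le\bar\beta$ and that the sampled gradients of $f$ up to step $t$ have norm at most $M$. Then at step $t$ the workers $j^\pm$ select $\{1,\dots,q\}\setminus\{j\}$ and lane position $t\bmod N$. All workers outside the pairs have zero memory.

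Different pairs use different masks, and the constructions depend on this. Suppose instead that all workers share one mask, chosen independently of the data. Summing Algorithm 1 over the workers then gives a closed recursion for $(w_t,\sum_kg_{t,k},\sum_ku_{t,k})$ in which the $P_k$ cancel. Thus top-K minimizes each worker's memory at each step, but it makes the limit depend on the split, which a shared random mask does not.

## 8 Conclusion

The transformation equation leads to stationarity, and the round equation shows that nothing stronger holds for top-K M-DSGD under the same assumptions: generically, every critical point attracts under some split. At concave kinks, M-DSGD can fail on problems that DSGD solves, and on weakly convex problems it can be slower by a factor of order $c$.

The constructions use strongly heterogeneous workers, some coordinates on which $F$ does not depend, and bounded noise that is small compared with the slopes. The local losses in Theorem 6 are nonsmooth even when $F$ is smooth. We make no claim for identically distributed workers or for Gaussian noise.

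## Appendix A. Proofs of Lemmas 14 and 5

**Proof of Lemma 14.** A worker outside the pairs has a vector supported on the first $D\le q$ coordinates, so it sends everything.

For $j^\pm$, use induction on $t$. Multiply $g_{t,k}+u_{t,k}$ by $p(1-\beta)$. Its entry at a coordinate $i\le q+N-1$ equals $\pm Hh_j^{(i)}\Sigma_i$ up to an error of at most $NS$. Here $\Sigma_i$ is the sum of $1-\beta^{s+1}\in[\nu,1]$ over the steps $s\le t$ after $i$ was last sent, or over all $s\le t$ if it was never sent. There are at most $N$ such steps. All other entries vanish.

The product $h_j^{(i)}\Sigma_i$ is at least $3N$ on $\{1,\dots,q\}\setminus\{j\}$, and lies in $[\nu,2N]$ on the lane. Let $i$ be the scheduled lane coordinate and $i'$ another lane coordinate.

- If $i'$ has been sent before, its window is a proper part of the window of $i$, so $\Sigma_{i'}\le\Sigma_i-\nu$. The product at $i$ exceeds that at $i'$ by at least $\Sigma_i-(1+N\iota)\Sigma_{i'}\ge\nu-N^2\iota=\nu/2$.
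- Otherwise $t<N$, the two windows coincide, and $i'$ comes later in the lane. The excess is at least $\iota\nu$.

Since $H\iota\nu>2NS$, the errors cannot change the selection. ∎

**Proof of Lemma 5.** The workers $j^+$ and $j^-$ use equal masks, so the terms $\pm Hh_j$ cancel in the total message and in the total memory. No other term involves the last $d-D$ coordinates, so these do not move.

Among the first $D$ coordinates, the workers $j^\pm$ withhold only coordinate $j$, and they release it at the last step of each round. Hence $\hat u_t^{(j)}=0$ for $j\notin J$, and $\hat u_\tau=0$ when $N\mid\tau$. If $N\nmid t+1$, then

$$\hat u_{t+1}-\hat u_t=\bar\kappa_t+\bar{\mathbf d}'_t,$$

where $\mathbf d'_t$ is formed like $\mathbf d_t$, keeping only coordinate $j$ of the gradients of the workers $j^\pm$ and replacing all other entries by zero. Both $\mathbf d'_t$ and $\mathbf d_t-\mathbf d'_t$ are averages of vectors of norm at most $M$. This gives the bound on $\hat u_t$ and, with (2), gives (4). Summing (2) by parts over a round gives (5). ∎

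## Appendix B. Proof of Theorem 6

Assume $x^\circ=0$, and enlarge $M$ so that $\|a_i\|\le M$ for all $i$. Then $\rho\le M/4$.

**Step 1: cells.** Choose unit vectors $e_i\in Q_i$ for $1\le i\le I$. Since $D\ge2$, there is a unit vector $e_0$ with

$$\sigma:=\min_{i\ge1}\operatorname{dist}(e_0,\mathbb Re_i)>0.$$

Put $A=16IM/\rho$ and $\theta=\nu\sigma/(32A)$, so that $\theta\le\rho/(2M)$.

Take a finite $\theta/3$-net of the unit sphere whose members have no zero entry and are orthogonal to no $e_i$. The hyperplanes through $0$ with these normals cut $\mathbb R^D$ into open cones, called cells.

Two unit vectors $e,e'$ in the closure of one cell satisfy $\|e-e'\|<\theta$. Otherwise their inner products with $(e-e')/\|e-e'\|$ would be at least $\theta/2$ and at most $-\theta/2$, and a member of the net would separate them strictly.

The cell of a point $x$ is the one containing $x+s\chi$ for small $s>0$. A cell containing one of $e_1,\dots,e_I$ is called *quiet*. Fix $\theta'\in(0,1/2]$ such that, for each $i\ge1$, the closed ball of radius $\theta'$ about $e_i$ lies in $Q_i$ and in the cell of $e_i$. For every cell $Z$ that is not quiet, choose a unit vector $e_Z\in Z$ and an index $i(Z)$ with $a_{i(Z)}^Te_Z\ge4\rho$.

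**Step 2: constants.** Choose $N$ so large that

$$\frac{2(A+2N)}{\nu\theta'}\bar\beta^{N-I}\le\frac{\nu\sigma}4,\qquad\frac{(N-I-1)\rho\nu}2-3M(I+1)-\frac{18M}\nu\ge\frac{N\rho\nu}4.\tag{6}$$

Then set, in this order,

$$\mu=\frac{N\rho\nu}{16},\qquad V=\max\Big\{1,\frac{4M}{\nu\sigma},\frac{49N^2M^2}\mu\Big\},\qquad R=AV,\qquad\Lambda=\frac{2(A+2N)V}{\nu\theta'},$$

$$\delta=\min\Big\{\frac\nu{4N},\frac\mu{9N^2\Lambda}\Big\},\qquad\bar\gamma=\frac{\min\{r,1\}}{3\Lambda},\qquad C=3\Lambda.$$

Note that $M\le V\le R\le\Lambda/4$ and $\mu\le NM$.

**Step 3: the split.** Let $\kappa=Ve_0$ on quiet cells, and $\kappa=Ve_0+\Lambda e_{i(Z)}$ on every other cell $Z$. Define

$$\Psi_j(x)=\int_0^{x^{(j)}}\kappa^{(j)}\big(x^{(1)},\dots,x^{(j-1)},s,x^{(j+1)},\dots,x^{(D)}\big)\,ds.$$

No normal has a zero entry. So the line of integration meets each hyperplane once, at a position that is linear in the other coordinates. By dominated convergence, $\Psi_j$ is continuous. It is linear wherever the order of $0$, $x^{(j)}$ and these positions is fixed. Thus $\Psi_j$ is piecewise linear and $\partial_j\Psi_j=\kappa^{(j)}$. We use the cyclic split with $J=\{1,\dots,D\}$.

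Call step $t$ a *kick* if the cell of $x_t$ is not quiet. We prove by induction over the rounds that

- (i) $\|x_\tau\|\le R\gamma_\tau$ at the start $\tau$ of the round;
- (ii) the round has exactly one kick, at a time $t_1\le\tau+I$;
- (iii) $\|x_t\|\le3\Lambda\gamma_t$ throughout the round.

Statement (i) holds for the first round. Assume (i) for the current round and all three statements for the earlier rounds. Write $\gamma=\gamma_\tau$. Since $N\delta\le1/4$, we have $3\gamma/4\le\gamma_t\le\gamma$ for $\tau\le t\le\tau+N$.

**Step 4: a kick comes early.** All earlier kicks took place by time $\tau-N+I$. By (6), their contribution to $\bar\kappa_t$ for $t\ge\tau$ has norm at most $\Lambda\bar\beta^{N-I}\le\nu\sigma V/4$. Also $M\le\nu\sigma V/4$. Before the first kick of the round, (4) therefore reads

$$x_{t+1}-x_t=\gamma_t\big((1-\beta^{t+1})Ve_0+\xi'_t\big),\qquad\|\xi'_t\|\le\nu\sigma V/2.\tag{7}$$

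Each such step has length at most $2V\gamma$. If $t\le\tau+I$ and no kick occurs in $[\tau,t)$, then

$$\|x_t-x_\tau\|\le2IV\gamma=\frac{\rho R\gamma}{8M},\qquad\|x_t\|\le2R\gamma.\tag{8}$$

Suppose that none of $\tau,\dots,\tau+I$ is a kick. There are at most $I$ quiet cells, so two of these iterates have the same quiet cell, say that of $e_i$. Each is within $2\theta R\gamma$ of the line $\mathbb Re_i$. Their difference is thus within $4\theta R\gamma=\nu\sigma V\gamma/8$ of that line. By (7), its distance from the line is at least $\frac34\gamma\cdot\nu\sigma V/2$, a contradiction.

So there is a first kick $t_1\le\tau+I$. Let $Z$ be its cell and $i=i(Z)$.

**Step 5: the iterate stays in $Q_i$.** Let $t_1<t<\tau+N$, and suppose there is no kick in $(t_1,t)$. By (4), $x_t$ is the sum of $x_\tau$, of steps of the form (7), and of $\ell_te_i$, where

$$\ell_t=\Lambda\sum_{s=t_1}^{t-1}\gamma_s(1-\beta)\beta^{s-t_1}\in[\nu\Lambda\gamma/2,\ \Lambda\gamma].$$

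Hence $\|x_t-\ell_te_i\|\le(A+2N)V\gamma\le\theta'\ell_t$. So $x_t$ lies in $Q_i$ and in a quiet cell, and $t$ is not a kick. Induction on $t$ proves (ii) and

$$x_t\in Q_i,\qquad\nu\Lambda\gamma/4\le\|x_t\|\le3\Lambda\gamma/2\qquad(t_1<t<\tau+N).\tag{9}$$

Together with (8), this proves (iii). It also shows that all iterates so far have norm less than $r$.

**Step 6: the net step points inward.** Put $\omega=(\Lambda\gamma)^\alpha\le1$. By (iii), $\|\mathbf d_t\|\le3M(\Lambda\gamma_t)^\alpha$ for all $t<\tau+N$. Since $\gamma_t\ge(1-\delta)\gamma_{t-1}$ and $\beta/(1-\delta)\le(1+\beta)/2$, induction on $t$ gives $\|\bar{\mathbf d}_t\|\le6M(\Lambda\gamma_t)^\alpha$. In particular, $\|\bar{\mathbf d}_t\|\le6M\omega$ in the current round, and $\|\bar{\mathbf d}_{\tau-1}\|\le12M\omega$.

We have $\gamma-\gamma_{\tau+N}\le N\delta\gamma\omega$. With sums taken over the round, (5) gives

$$\Delta:=x_{\tau+N}-x_\tau=-\gamma\sum_t\bar{\mathbf d}_t+E,\qquad\|E\|\le N\delta\gamma\omega\big(6NM+N(M+2\Lambda)\big)\le\mu\gamma\omega.$$

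Thus $\|\Delta\|\le7NM\gamma\omega$.

If $\|x_\tau\|<R\gamma/2$, then $R\ge49NM$ gives $\|x_{\tau+N}\|\le3R\gamma/4\le R\gamma_{\tau+N}$.

Otherwise let $e=x_\tau/\|x_\tau\|$. By (8), $e$ is within $\rho/(2M)$ of $x_{t_1}/\|x_{t_1}\|$, and hence within $\rho/M$ of $e_Z$. So $a_i^Te\ge3\rho$. For $t>t_1$ in the round, Definition 4 and (9) give

$$e^T\mathbf d_t\ge2\rho\|x_t\|^\alpha\ge\rho\nu\omega/2.$$

At most $I+1$ other steps remain, and each has $e^T\mathbf d_t\ge-3M\omega$. By (1), the sums of $\bar{\mathbf d}_t$ and of $\mathbf d_t$ differ by at most $18M\omega/\nu$. Now (6) gives $e^T\sum_t\bar{\mathbf d}_t\ge4\mu\omega$, so $e^T\Delta\le-3\mu\gamma\omega$. Therefore

$$\|x_{\tau+N}\|\le\|x_\tau\|+e^T\Delta+\frac{\|\Delta\|^2}{2\|x_\tau\|}\le R\gamma-3\mu\gamma\omega+\frac{49N^2M^2}R\gamma\omega\le R\gamma-2\mu\gamma\omega.$$

Finally, $R(\gamma-\gamma_{\tau+N})\le RN\delta\gamma\omega\le\mu\gamma\omega$. So (i) holds for the next round. The induction is complete, and (iii) is the theorem. ∎

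## Appendix C. Remaining Proofs for Section 5

**Proof of Lemma 7.** The sequences $\hat u_t$ and $\bar{\mathbf d}_t$ are bounded. By (1), (2) and summation by parts,

$$x_0-x_T=\sum_{t<T}\gamma_t\mathbf d_t+O(\gamma_0).$$

Let $\Gamma_T=\sum_{t<T}\gamma_t$. The vectors $\mathbf d_t-\nabla F(x_t)$ are bounded martingale differences, and $\sum_t\gamma_t^2/\Gamma_{t+1}^2<\infty$. By martingale convergence and Kronecker's lemma, their $\gamma_t$-weighted averages tend to zero almost surely.

On this event, $x_t\to x^\circ$ implies $\Gamma_T^{-1}\sum_{t<T}\gamma_t\nabla F(x_t)\to0$. The map $\partial F$ is upper semicontinuous with compact convex values, so $0\in\partial F(x^\circ)$. ∎

**Proof of Corollary 8.** Lemma 7 shows that 2 implies 1. For the converse, it suffices to show that every critical point is surrounded. Theorem 6 then applies with $\bar\beta=\beta$ and $\gamma_t=1/(\delta t+1/\bar\gamma)$.

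If $F_0$ is piecewise linear, $\partial F_0(x)$ is the convex hull of the slopes of the cells adjacent to $x$. Only finitely many polytopes arise, and their boundaries in $\mathbb R^D$ form a null set. For $l$ outside this set, $0\in\partial F(x^\circ)$ implies $0\in\operatorname{int}\partial F(x^\circ)$. Near $x^\circ$ the adjacent cells are translates of open cones. Take these cones as the $Q_i$ and the slopes of $F$ on them as the $a_i$.

If $F_0$ is $C^2$, Sard's theorem applied to $\nabla F_0$ shows that, for almost every $l$, the Hessian is nonsingular at every critical point. Let the $a_i$ be the images under this Hessian of the $2D$ signed basis vectors. Their convex hull contains a ball about $0$. Take thin cones about the signed basis vectors and a small $r$. ∎

**Proof of Lemma 9.** Let $g_t=\beta g_{t-1}+\mathbf d_t$, so that $x_{t+1}=x_t-\eta g_t$ and $\|g_t\|\le M/(1-\beta)$. Adding the upper smoothness inequalities at $x_t$ and $x_{t-1}$ gives

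$$(\nabla F(x_t)-\nabla F(x_{t-1}))^Tg_{t-1}\ge-L\eta\|g_{t-1}\|^2.$$

Hence $A_t=\mathbb E[\nabla F(x_t)^Tg_t]$, with $A_{-1}=0$, satisfies

$$A_t\ge\mathbb E\|\nabla F(x_t)\|^2+\beta A_{t-1}-\frac{\beta L\eta M^2}{(1-\beta)^2}.$$

Unrolling gives $A_t\ge\mathbb E\|\nabla F(x_t)\|^2-\beta L\eta M^2/(1-\beta)^3$. Insert this into

$$\mathbb EF(x_{t+1})\le\mathbb EF(x_t)-\eta A_t+\frac{L\eta^2M^2}{2(1-\beta)^2}$$

and sum over $t$. ∎

**Proof of Corollary 10.** The function $F-\frac12\|x\|^2$ is concave, so $F$ is $1$-upper smooth. Lemma 9 and $\|\nabla F\|^2=2F$ give part 1.

Near $0$, on the quadrant with sign vector $s$, we have $\nabla f=-s+x+\zeta$. The four vectors $-s$ have convex hull $[-1,1]^2$. So Definition 4 holds with $\alpha=0$, $\rho=1/4$ and $r=1/8$. Since $F$ is $\sqrt2$-Lipschitz, Theorem 6 gives part 2. ∎

## Appendix D. Proofs for Section 6

**Properties of $F_c$.** With $\varphi'=\varphi_c'(y+\epsilon|v|)\in[0,1]$,

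$$\partial_vF_c=\epsilon(1+4\varphi')\operatorname{sign}v,\qquad\partial_yF_c=3\operatorname{sign}(y+1)-4\cdot\mathbf 1_{y<0}+4\varphi'.\tag{10}$$

So $\|\nabla f\|\le8$ and $\operatorname{sign}(v)\,\partial_vf\in[\epsilon/2,6\epsilon]$. Since $\varphi_c$ is non-decreasing, $(-y)_++\varphi_c(y)\ge0$, and $F_c(x^*)=0$, we get

$$\epsilon|v|+3|y+1|\le F_c\le7(\epsilon|v|+|y+1|).\tag{11}$$

Also $F_c\ge3|y+1|+4(-y)_+\ge3$ whenever $y+\epsilon|v|\ge0$.

Reducing $|v|$ strictly reduces $F_c$. On the line $v=0$, so does moving $y$ toward $-1$. Hence $x^*$ is the only local minimizer. For finite $c$, the function $\varphi_c(y+\epsilon|v|)=\max_\pm\varphi_c(y\pm\epsilon v)$ is $c(1+\epsilon^2)$-weakly convex. The other terms are convex, so $F_c$ is $5c$-weakly convex.

**Proof of Theorem 12, part 1.** Use (3) with $\hat u_t=0$. Then $|z_t^{(1)}-v_t|\le6\epsilon\gamma/\nu$. If $|z_t^{(1)}|>6\epsilon\gamma/\nu$, the next step reduces $|z^{(1)}|$ by at least $\epsilon\gamma/2$. Otherwise $|z_{t+1}^{(1)}|\le12\epsilon\gamma/\nu$. Hence

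$$|v_t|\le18\epsilon\gamma/\nu\qquad\text{for all }t\ge T_0:=1+\lceil2|v_0|/(\epsilon\gamma)\rceil.$$

Let $t\ge T_0$ and $Y=[-18\epsilon^2\gamma/\nu,\,0]$. By (10),

$$(y_t+1)\,\partial_yF_c(x_t)\ge3|y_t+1|-4|y_t+1|\,\mathbf 1_{y_t\in Y}.$$

Condition on all samples drawn before step $t-1$. Then $y_t$ is a shifted and scaled $\mathrm{Binomial}(pb,1/2)$ variable. Its atoms have probability at most $1/2$ and lie within $\gamma/3$ of each other. They are spaced at least $\gamma\nu/(3pb)$ apart, which exceeds the length of $Y$ by the choice of $\epsilon$. So at most one atom lies in $Y$.

Let $\ell$ be the conditional mean of $|y_t+1|$. The right side above has conditional mean at least $3\ell-2(\ell+\gamma/3)\ge\ell-\gamma$. With $v\,\partial_vF_c\ge\epsilon|v|$ and (11), this gives

$$\mathbb E\big[\nabla F_c(x_t)^T(x_t-x^*)\big]\ge\tfrac17\mathbb EF_c(x_t)-\gamma.$$

Since $\|z_t-x_t\|\le8\gamma/\nu$, (3) yields

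$$\mathbb E\|z_{t+1}-x^*\|^2\le\mathbb E\|z_t-x^*\|^2-\tfrac{2\gamma}7\mathbb EF_c(x_t)+(66+128/\nu)\gamma^2.$$

During the first $T_0=O(1/\gamma)$ steps, $x_t$ and $z_t$ move by $O(1)$. Summing gives $\sum_{t<T}\mathbb EF_c(x_t)=O(1/\gamma+\gamma T)$, with constants that depend only on $x_0$, $\nu$ and $pb$. ∎

**The split and a common estimate.** Put $C_0=60/\nu$, so that $W=12C_0$ and $R=C_0\max\{B,5\}$. Take the cyclic split with

$$J=\{1\},\qquad N=6,\qquad M=17,\qquad\Psi_1=\Lambda v,\qquad\Lambda=\frac{17+5R/\epsilon}\nu.$$

All $P_k$ are linear. The value $M=17$ leaves room for the stagewise regularizer. Lemma 5 gives

$$y_{t+1}=y_t-\gamma_t\bar{\mathbf d}_t^{(2)}\ \text{ for all }t,\qquad v_{t+1}-v_t\ge5R\gamma_t/\epsilon\ \text{ if }6\nmid t+1.$$

Call $t$ *exposed* if $\epsilon|v_t|\le2R\gamma_t$. Two exposed times $s<t$ in one round would give $5R\gamma_s/\epsilon\le v_t-v_s\le4R\gamma_s/\epsilon$. So each round has at most one exposed time.

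Let $t'<t$, and suppose that every $s$ with $t'<s<t$ satisfies

$$-R\gamma_s\le y_s<0,\qquad\gamma_s\ge1/c.$$

If a regularizer is present, suppose also that it adds at most $1/12$ to $\mathbf d_s^{(2)}$ at these times. We claim that

$$y_t\ge y_{t'}-C_0\gamma_{t'}+\frac1{12}\sum_{s=t'}^{t-1}\gamma_s.\tag{12}$$

If such an $s$ is not exposed, then $y_s+\epsilon|v_s|>R\gamma_s\ge1/c$, and (10) gives $\partial_yF_c\le-1$. If it is exposed, then $\partial_yF_c\le3$. Adding the noise and the regularizer,

$$\mathbf d_s^{(2)}+\tfrac1{12}\le-\tfrac23+4\cdot\mathbf 1_{s\text{ exposed}}.$$

Any $\ell$ consecutive times meet at most $\ell/6+2$ rounds, so the right side sums to at most $8$ over them. The term $s=t'$ adds at most $18$. By (1), replacing $\mathbf d$ by $\bar{\mathbf d}$ adds at most $34/\nu$. Hence

$$\sum_{s=t'}^{i}\Big(\bar{\mathbf d}_s^{(2)}+\tfrac1{12}\Big)\le C_0\qquad\text{for }t'\le i<t.$$

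Summation by parts with the non-increasing weights $\gamma_s$ proves (12).

**Proof of Theorem 12, part 2.** Let $t^*$ be the first time with $\gamma_t<1/c$, or $\infty$ if there is none. We show by induction that $y_t\ge-R\gamma_t$ for $t\le t^*$.

Suppose $y_t<0$, and let $t'<t$ be the last time with $y_{t'}\ge0$. Then (12) applies. Since $y_t<0$, it forces $\sum_{s=t'}^{t-1}\gamma_s\le W\gamma_{t'}$. Definition 11 gives $\gamma_{t'}\le B\gamma_t$, and (12) gives $y_t\ge-C_0B\gamma_t\ge-R\gamma_t$. For $c=\infty$ we have $t^*=\infty$, and (11) gives $F_\infty(x_t)\ge3-3R\gamma_t$.

Now let $t\le(c-2R)/16$.

- If $t<t^*$ and $t$ is not exposed, then $y_t+\epsilon|v_t|>0$, so $F_c(x_t)\ge3$.
- If $t\ge t^*$, every step from $t^*$ on changes $y$ by at most $8/c$. So $y_t\ge-(R+8t)/c\ge-1/2$, and $F_c(x_t)\ge3/2$.

Among the first $T\ge3$ times, at most $\lceil T/6\rceil\le T/3$ are exposed. Since $F_c\ge0$, the average loss is at least $1$. ∎

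**Proof of Theorem 13.** Put $U=17/\nu+6(\Lambda+17)$, so that $U\ge1200C_0$. In stage $s$ the effective rate is $\gamma=\gamma_s\le\lambda/(2U)$, and $T_s\ge12\lambda/\gamma\ge200C_0$. We prove by induction that $\tilde y_s\ge-4C_0\gamma_s$. Consider one stage, started at $x_0=\tilde x_s$.

First, the regularized sample gradients have norm at most $17$. Suppose this holds before time $t$. The last $d-2$ coordinates have not moved, so the regularizer has zero gradient in them. Lemma 5 gives $\|z_i-x_i\|\le U\gamma$ for $i\le t$. By (3), for $i<t$,

$$\|z_{i+1}-x_0\|\le\Big(1-\frac\gamma\lambda\Big)\|z_i-x_0\|+\frac\gamma\lambda(U\gamma+8\lambda).$$

Hence $\|x_t-x_0\|/\lambda\le8+2U\gamma/\lambda\le9$, and the gradient bound holds at time $t$.

Next, when $y_t<0$, the regularizer adds $(y_t-y_0)/\lambda\le4C_0\gamma/\lambda\le1/12$ to $\mathbf d_t^{(2)}$. Apply (12) with $t'$ the last earlier time at which $y\ge0$, or with $t'=0$ if there is none. Induction on $t$ gives

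$$y_t\ge\min\{0,\,-4C_0\gamma+\gamma t/12\}-C_0\gamma\ge-5C_0\gamma\ge-R\gamma,$$

where the last inequality maintains the hypothesis of (12). In particular, $y_t\ge-C_0\gamma$ for $t\ge48C_0$. Averaging over the stage,

$$\tilde y_{s+1}\ge-C_0\gamma_s-\frac{4C_0(48C_0+1)}{T_s}\gamma_s\ge-2C_0\gamma_s\ge-4C_0\gamma_{s+1}.$$

This completes the induction. By (11), $F_\infty(\tilde x_s)\ge3-12C_0\gamma_s$. Since $\gamma_s\le\eta_0/(\nu(s+1))$, the theorem follows. ∎
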